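# Pointwise Stability of Noisy SGD in Unbounded Non-convex and Non-smooth Settings

Claude

*Autonomous unpublished manuscript*

## Abstract

We study how the law of Stochastic Gradient Langevin Dynamics (SGLD) depends on its training set. For smooth dissipative losses, Dadi and Cevher bound the KL and Rényi divergences between two runs uniformly in time. Their bounds pass through a log-Sobolev constant that is exponential in the dimension. We bound the log-likelihood ratio of the two runs itself, at every point and every iteration, uniformly in the step size. The bound has the same growth in space as for Gibbs distributions, and this growth is optimal. It needs no smoothness, and it allows dissipativity of any order $0<\alpha\le2$ in place of order two. In the setting of Dadi and Cevher, it makes the KL and Rényi bounds linear in the dimension. For adjacent datasets and random minibatches, we obtain divergences of order $1/n^2$ and a generalization gap of order $1/n$. No isoperimetric inequality is used, and we show that uniform log-Sobolev inequalities fail under our assumptions.

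## 1. Introduction

A randomized learning algorithm generalizes, and protects its training data, when changing the data has little effect on the law of its output. The model case is the Gibbs distribution $\pi\propto e^{-\beta F_n}$. If the gradients of two empirical losses differ by at most $\epsilon$, the explicit densities give

$$\Big|\log\frac{\pi(y)}{\pi'(y)}\Big|\le\beta\epsilon\big(|y|+\max\{\mathbb E_\pi|X|,\mathbb E_{\pi'}|X|\}\big).\tag{1}$$

Divergence bounds, privacy and generalization all follow by integrating this inequality.

The iterates of SGLD have no explicit density. On a non-convex loss they may remain far from $\pi$ for a very long time, and with a fixed step size they do not converge to $\pi$. Dadi & Cevher (2025) compare two runs by proving a log-Sobolev inequality (LSI) for every iterate (their Theorem 5.5). They deduce time-uniform KL and Rényi stability (their Corollaries 5.8 and 5.11). Their argument needs Lipschitz gradients and quadratic dissipativity, and their bounds carry a factor $e^{32(b+d)}$. We ask:

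*Do the iterates themselves satisfy an inequality like (1), at all times, even when they have no uniform isoperimetry?*

We show that they do.

**Contributions:**

- Suppose the loss is dissipative of order $\alpha\in(0,2]$, with possibly discontinuous gradients, and the gradients of two runs differ by $O(\epsilon|x|^{\theta-1})$, where $0<\theta\le\alpha$. We prove that their log-likelihood ratio at $y$ is $O(\epsilon(1+|y|^\theta))$, uniformly in time (Theorem 5.1). This order is optimal.
- For $\alpha=2$ and arbitrary datasets, we obtain $D_{\rm KL}\le C(d+b/m)$. With gradient sensitivity at most $S$, we obtain $D_q\le C(d+b/m+qS^2)$. The constant $C$ does not depend on $d$ or $b$ (Corollary 5.3).
- With random minibatches of any size, adjacent datasets give divergences of order $1/n^2$, and the generalization gap is of order $1/n$ (Theorem 6.1). The constants in these fast rates are not polynomial in the dimension.
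- The LSI route cannot reach these results. A uniform LSI fails for every loss in our class when $\alpha<2$, and even a uniform Poincaré inequality fails without smoothness (Proposition 5.5).

## 2. Setup

### 2.1. Notation

For densities $p,p'$ and $q>1$, the Rényi divergence is $D_q(p\|p')=\frac1{q-1}\log\int p^qp'^{\,1-q}$. Its limits are $D_1=D_{\rm KL}$ and $D_\infty=\sup\log(p/p')$. We write $\gamma_v$ for the density of $\mathcal N(0,vI_d)$, $\|\cdot\|_\nu$ for the $L^\nu$ norm of a random variable, and $a_+=\max\{a,0\}$.

### 2.2. Empirical loss minimization with SGLD

Let $\mathcal D=(Z_1,\dots,Z_n)$ be a dataset and $F_n=\frac1n\sum_if(\cdot,Z_i)$. For a batch $B$, put $g(x,B)=\frac1{|B|}\sum_{i\in B}\nabla f(x,Z_i)$. The algorithm is

$$X_{k+1}=X_k-\eta g(X_k,B_k)+\sqrt{2\eta/\beta}\,N_{k+1},\qquad X_0\sim\mathcal N(0,s_0^2I_d).\tag{SGLD}$$

The $N_k$ are independent standard Gaussians. The initial point, the noise, the batch schedule and the data are mutually independent. A prime denotes the run on a second dataset $\mathcal D'$. The densities of $X_k$ and $X_k'$ are $p_k$ and $p_k'$, and

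$$\ell_k=\log(p_k/p_k').$$

We never use that $\nabla f$ is a gradient. It may be any Borel vector field, such as a selection of subgradients.

### 2.3. Generalization and differential privacy

Two datasets are *adjacent* if they differ in one entry. For i.i.d. data and a test loss $\varphi$, the generalization gap is

$$\mathrm{gen}_k=\Big|\mathbb E\Big[\varphi(X_k,Z)-\frac1n\sum_i\varphi(X_k,Z_i)\Big]\Big|,$$

where $Z$ is a fresh sample. A bound $D_q\le\varepsilon$ over adjacent datasets gives $(\varepsilon+\frac{\log(1/\delta)}{q-1},\delta)$-differential privacy (Mironov, 2017). The case $q=\infty$ is pure differential privacy.

### 2.4. Weak dissipativity

Fix $0<\alpha\le2$, $m,G>0$ and $b\ge0$. Set

$$R=(d+b/m)^{1/\alpha},\qquad\rho(x)=(R^2+|x|^2)^{1/2}.$$

A Borel field $g$ is *admissible* if, for all $x$,

$$\langle x,g(x)\rangle\ge m|x|^\alpha-b,\qquad|g(x)|\le G\rho(x)^{\alpha-1}.$$

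Admissible fields form a convex set.

**Assumption 2.1** (Dissipativity of order $\alpha$). Every $\nabla f(\cdot,z)$ is admissible, and $0<\eta\le m/G^2$.

**Assumption 2.2** (Sensitivity). For some nonzero $\theta\le\alpha$, we have $|\nabla f(x,z)-\nabla f(x,z')|\le S\rho(x)^{\theta-1}$ for all $x,z,z'$.

The second assumption always holds with $\theta=\alpha$ and $S=2G$. Bounded sensitivity is the case $\theta=1$.

An $L$-smooth $(m,b)$-dissipative loss has a stationary point in the ball of radius $\sqrt{b/m}$. Hence $|\nabla f|\le L(|x|+\sqrt{b/m})\le\sqrt2L\rho$. Assumption 2.1 therefore covers the losses of Dadi & Cevher (2025), with $\alpha=2$ and every $0<\eta\le m/(2L^2)$. Their Theorem 5.5, as printed, also requires $\eta>31/(32m)$, which leaves no step size because $m\le L$.

**Constants.** The letters $c,C$ denote positive constants that may change from line to line.

- If $\alpha=2$, they depend only on $(\theta,m,G,\beta,s_0)$.
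- If $\alpha<2$, they may also depend on $(\alpha,d,b)$.

The letter $K$ denotes a quantity of the form $e^{CR^2}$. None of these depends on $k$, $\eta$, $n$, $q$ or the data. We treat $s_0$ as a fixed parameter, whereas Dadi and Cevher tie it to $\eta$ and $d$.

## 3. Related Work

Time-uniform Rényi bounds are known for strongly convex losses (Chourasia et al., 2021) and on bounded domains (Altschuler & Talwar, 2022; Chien & Li, 2024).

For smooth dissipative losses on $\mathbb R^d$, Farghly & Rebeschini (2021) and Zhu et al. (2023) prove Wasserstein stability. The latter reach order $1/n$ through the perturbation theory of Rudolf & Schweizer (2018). Şimşekli et al. (2024) obtain total variation stability of order $\log n/n$ for non-convex losses. These distances do not control likelihood ratios. Futami & Fujisawa (2023) bound the KL divergence using the LSI of the Gibbs distribution. Harel et al. (2025) obtain an $n^{-1/2}$ generalization bound without mixing for continuous-time Langevin dynamics.

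The closest results are those of Dadi & Cevher (2025) and Bertazzi et al. (2025). The latter treat a loss with bounded gradient plus a smooth strongly convex regularizer. On that subclass their Rényi bound is dimension-free, which ours is not. It is governed by the size of the data-dependent gradients rather than by the difference between them. Dadi and Cevher also give a KL bound that replaces dissipativity by an LSI for the Gibbs distribution. We do not address that setting.

| | Losses | Time-uniform conclusion |
|---|---|---|
| Chourasia et al. (2021) | smooth, strongly convex | $D_q=O(q/n^2)$, full batch |
| Zhu et al. (2023) | smooth, two-point dissipative | Wasserstein distance $O(1/n)$ |
| Bertazzi et al. (2025) | bounded gradient plus strongly convex | $D_q=O(q)$ |
| Dadi & Cevher (2025) | smooth, $\alpha=2$ | $D_q$ bounded, with a factor $e^{32(b+d)}$ |
| This paper | non-smooth, $\alpha=2$ | $D_q\le C(d+b/m+qS^2)$ |
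| This paper | non-smooth, $0<\alpha\le2$ | pointwise bound; $D_{\rm KL}=O(1/n^2)$ |

*Table 1. Rates involving $n$ refer to adjacent datasets.*

Pointwise comparisons exist in other settings. Konakov et al. (2015) bound differences of transition densities over a finite horizon. Monmarché et al. (2024) control the log-density of a diffusion relative to a reference measure, under assumptions on derivatives of the drift. Mustafi & Mukherjee (2026) bound likelihood ratios along spherical Hellinger–Kantorovich flows.

Our proof draws on several existing ideas:

- drift and minorization, as in Harris' theorem (Hairer & Mattingly, 2011);
- likelihood-ratio differentiation of Markov chains (Glynn & L'Ecuyer, 1995);
- lower bounds on densities along a chosen path (Sheu, 1991);
- the reduction of subsampling to Gaussian integrals by convexity (Mironov et al., 2019).

Dissipativity of order $\alpha$ is used in sampling by Erdogdu & Hosseinzadeh (2021).

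## 4. Analysis template

We condition a run on its output and read it backward in time. The likelihood ratio can change only by a controlled amount while the backward path halves its distance to the origin. Once the path reaches a central ball, a contraction takes over.

Replacing $(\eta,g,m,G,b,S)$ by $(2\eta/\beta,\beta g/2,\beta m/2,\beta G/2,\beta b/2,\beta S/2)$ preserves the chain, the assumptions and $R$. So we take $\beta=2$ in this section and in Appendices A–E. Consider

$$X_{j+1}=X_j-\eta g_j(X_j)+\sqrt\eta\,N_{j+1}$$

and a second chain with fields $g_j'$ and the same initial law. All fields are admissible, and

$$\Delta_j=g_j'-g_j,\qquad|\Delta_j|\le\epsilon\rho^{\theta-1}.\tag{2}$$

Our aim is to bound

$$H(r)=\sup_{k\ge0}\ \sup_{\rho(y)\le r}|\ell_k(y)|.$$

### 4.1. Conditioning on the output

Put $J=\lceil1/\eta\rceil$, $t_j=1+j\eta$ and

$$V_j=\rho^\alpha+\rho^2/t_j,\qquad U_j=V_j^2/\rho^2,\qquad A_{j,k}=\eta\sum_{j\le i<k}U_i(X_i).$$

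The function $V_j$ follows the passage from the Gaussian tails of $X_0$ to tails of order $\alpha$.

**Lemma 4.1** (Moments and excursions). *There is a radius $r_0=CR\ge R$ with the following properties. Let $\mathcal C=\{\rho\le r_0\}$, $E_{j,k}=\{X_i\notin\mathcal C\text{ for }j\le i<k\}$ and $\kappa=\alpha/(\alpha+2)$. For all $j\le k$,*

$$\mathbb Ee^{cV_j(X_j)}\le K,\qquad\mathbb P(X_j\in\mathcal C)\ge\tfrac34,$$

$$\mathbb E\big[\mathbf 1_{E_{j,k}}e^{cA_{j,k}}\big]\le K,\qquad\mathbb P(E_{j,k})\le Ke^{-c((k-j)\eta)^\kappa}.$$

Let $p_{j,k}(x,y)$ be the transition density from time $j$ to time $k$, and let $P_j=p_{j,j+1}$.

**Lemma 4.2** (Density bounds). *For all $x,y$, all $k\ge0$ and all $j<k$,*

$$p_{j,k}(x,y)\le\big(1\wedge(k-j)\eta\big)^{-d/2}e^{C\rho(y)^\alpha},\qquad e^{-CV_k(y)}\le p_k(y)\le e^{C\rho(y)^\alpha}.$$

*Moreover, $p_{j,j+J}(x,y)\ge1/K$ for $x,y\in\mathcal C$.*

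The proofs are in Appendices A and B. Both lemmas extend to independent random batches by averaging.

Let $\mathbb Q=\mathbb Q_{k,y}$ be the law of the path given $X_k=y$. It is defined for every $y$ by dividing the path density by $p_k(y)$. Under $\mathbb Q$, given $(X_j,\dots,X_k)$, the path up to time $j$ has law $\mathbb Q_{j,X_j}$. By summing over its values, we may apply this *backward Markov property* at the time of the last visit to a set.

On $\mathcal F_j=\sigma(X_0,\dots,X_j)$ with $j<k$, Lemma 4.2 gives

$$\frac{d\mathbb Q}{d\mathbb P}\Big|_{\mathcal F_j}=\frac{p_{j,k}(X_j,y)}{p_k(y)}\le\big(1\wedge(k-j)\eta\big)^{-d/2}e^{CV_k(y)}.\tag{3}$$

### 4.2. Expansion step

**Theorem 4.3** (Doubling the radius). *Assume (2). If $\theta<1$, assume also that $\eta\le c$. Then, for all $r\ge r_0$,*

$$H(2r)\le H(r)+C\epsilon r^\theta.$$

The proof is in Appendix C. The exponential constant $K$ does not appear in this step.

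### 4.3. Contraction step

For $s\in[0,1]$, consider the chain with the admissible fields $g_j^s=(1-s)g_j+sg_j'$. In this subsection the pairs $(g_j,g_j')$ may also be drawn independently from finite sets, to allow random batches. Define the scores

$$\zeta_j(x,y)=\partial_s\log P_j^s(x,y),\qquad h_k(y)=\partial_s\log p_k^s(y).$$

We fix $s$ and drop it from the notation.

**Theorem 4.4** (Bounded score). *Let $\nu=8d$ and $\Psi_j(y)=\int p_j(x)|\zeta_j(x,y)|^\nu P_j(x,y)\,dx$. Suppose that, for all $j$,*

$$\int\Psi_j\le(a\sqrt\eta)^\nu,\qquad\sup\Psi_j\le\eta^{-d/2}(a\sqrt\eta)^\nu.\tag{4}$$

*Then, for all $k$,*

$$\sup_{\mathcal C}|h_k|\le Ka,\qquad\|h_k(X_k)\|_4\le Ka.$$

*For deterministic fields satisfying (2), condition (4) holds with $a=K\epsilon$.*

The proof is in Appendix D.

### 4.4. Combining the steps

Integrating the score over $s$ gives $H(r_0)\le K\epsilon$. Lemma 4.2 gives $H(r_0)\le CR^2$. Theorem 4.3 then yields, for every $l\ge0$,

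$$H(2^{l+1}r_0)\le\min\{K\epsilon,CR^2\}+C\epsilon\sum_{i=0}^l(2^ir_0)^\theta.\tag{5}$$

## 5. Pointwise stability under weak dissipativity

### 5.1. The likelihood ratio

**Theorem 5.1** (Pointwise stability). *Suppose Assumptions 2.1 and 2.2 hold. If $\theta<1$, suppose also that $\eta\le c$. Let $\epsilon=S\phi$, where $\phi$ is a deterministic bound on the fraction of entries of any batch at which $\mathcal D$ and $\mathcal D'$ differ. Then, for all $k\ge0$ and $y\in\mathbb R^d$,*

$$\Big|\log\frac{p_k(y)}{p_k'(y)}\Big|\le\min\{K\epsilon,\,CR^2\}+C\epsilon\,\rho(y)^{\theta_+}.\tag{6}$$

One can always take $\epsilon=S$. For adjacent datasets, one can take $\epsilon=S/|B|$ if no batch repeats an index. In particular, $\epsilon=S/n$ for full batches.

*Proof.* Fix the batch schedule, so that (2) holds. For $y\in\mathcal C$, use the bound on $H(r_0)$. Otherwise choose $l$ with $2^lr_0<\rho(y)\le2^{l+1}r_0$, and sum the geometric series in (5). This gives $e^{-w}p_k'\le p_k\le e^wp_k'$, where $w$ is the right side of (6). These inequalities survive averaging over the schedule. ∎

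### 5.2. Corollaries

**Corollary 5.2** (Rényi stability). *In the setting of Theorem 5.1, the following hold for all $k$ and $q\ge1$, with $D_q=D_q(p_k\|p_k')$.*

1. *If $0<\theta<\alpha$, then*
$$D_q\le\min\{K\epsilon,CR^2\}+C\epsilon\big(R^\theta+(q\epsilon)^{\theta/(\alpha-\theta)}\big).$$
2. *If $(q-1)\epsilon\le c$, or if $\theta\le\alpha/2$, then $D_q\le Kq\epsilon^2$.*
3. *If $\theta<0$, then $D_\infty\le K\epsilon$.*

Part 3 says that Gaussian noise gives pure differential privacy on all of $\mathbb R^d$ when the sensitivity decays like a power faster than $1/|x|$.

The next statement is the direct counterpart of Corollaries 5.8 and 5.11 of Dadi & Cevher (2025).

**Corollary 5.3** (Linear dependence on the dimension). *Suppose Assumption 2.1 holds with $\alpha=2$. For any two datasets, any batch schedule and all $k$,*

$$D_{\rm KL}(p_k\|p_k')\le C(d+b/m).$$

*If moreover $|\nabla f(x,z)-\nabla f(x,z')|\le S$, then, for all $q\ge1$,*

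$$D_q(p_k\|p_k')\le C(d+b/m+qS^2).$$

*The constant $C$ depends only on $(m,G,\beta,s_0)$.*

Both corollaries are proved in Appendix E.

### 5.3. Optimality and the failure of isoperimetry

**Proposition 5.4** (Optimality). *Let $0<\theta\le\alpha$ and*

$$f(x,z)=(1+|x|^2)^{\alpha/2}+z(1+|x|^2)^{\theta/2},\qquad z\in\{0,1\}.$$

*Run full-batch SGLD on $(0,\dots,0)$ and on $(1,0,\dots,0)$.*

1. *If a continuous function $w$ satisfies $|\ell_k|\le w$ for all $k$ and all small $\eta$, then $w(y)\ge\beta(|y|^\theta-C')/n$, with $C'$ independent of $n$.*
2. *If $\alpha=\theta=2$, then for all large $k$ we have $D_{\rm KL}\ge c/n^2$, and $D_q=\infty$ for $q\ge Cn$.*

So the growth in (6) is optimal. So are the order $\epsilon^2$ and, in general, the range of $q$ in part 2 of Corollary 5.2.

**Proposition 5.5** (No uniform isoperimetry).

1. *Under Assumption 2.1 with $\alpha<2$, the log-Sobolev constants of $X_k$ are unbounded in $k$.*
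2. *Let $\alpha=\beta=2$, $d=m=s_0=1$, $b=0$ and $G=9$. For every $0<\eta\le1/81$, the Poincaré constant of $X_1$ is unbounded over admissible losses.*

The proofs are in Appendix F.

## 6. With random minibatches

Theorem 5.1 holds for every batch schedule, so it does not benefit from the fact that a given example is rarely drawn. Theorem 4.4 does.

**Theorem 6.1** (Fast rates). *Suppose Assumptions 2.1 and 2.2 hold, and that batches consist of i.i.d. uniform indices. Unless $1\le\theta<2$, suppose also that $\eta\le\eta_0$. Let $q\ge1$ be arbitrary if $\theta<\alpha$, and let $(q-1)S\le c$ if $\theta=\alpha$. Then adjacent datasets satisfy*

$$\sup_kD_q(p_k\|p_k')\le\frac{C_q'}{n^2}.$$

*If $|\varphi(x,z)-\varphi(0,z)|\le\rho(x)^2$ and $\varphi(0,Z)$ is integrable, then*

$$\sup_k\mathrm{gen}_k\le\frac{C'}n.$$

*Here $\eta_0>0$, $C'$ and $C_q'$ depend only on $(\alpha,\theta,m,G,b,d,S,\beta,s_0)$, and $C_q'$ also on $q$. They do not depend on the step size or the batch size.*

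Up to scaling, the allowed test losses include all bounded losses and, when it is $C^1$, the training loss itself. Taking $\theta=\alpha$ shows that the KL and generalization bounds need no sensitivity assumption. The proof is in Appendix E.2.

## 7. Conclusion

The iterates of SGLD have, up to constants, the pointwise stability of Gibbs distributions. This requires only a radial drift condition and a matching bound on the size of the gradient. For quadratic dissipativity, it replaces the exponential dimension dependence of the earlier KL and Rényi bounds by a linear one.

Two limitations remain. The bounds that vanish with $n$ still involve $K$, which is $e^{C(d+b/m)}$ when $\alpha=2$. We have also not optimized the dependence of $C$ on the remaining parameters.

## A. Moments and excursions

Write $T_jx=x-\eta g_j(x)$. Letting $|x|\to\infty$ in the definition of admissibility shows that $m\le G$. Hence $\eta G\le1$ and $1\le J\eta\le C$.

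We have $\rho\ge1$, $|x|^\alpha\ge\rho^\alpha-R^\alpha$ and $\eta|g_j|^2\le m\rho^\alpha$. Therefore

$$\rho(T_jx)\le2\rho(x),\qquad|T_jx|^2\le|x|^2-\eta m\rho(x)^\alpha+4\eta mR^\alpha.\tag{7}$$

We also use the following bounds without comment:

$$d\le R^\alpha\le V_j\le2\rho^2,\qquad R^2\le CR^\alpha,\qquad\rho^{2\alpha-2}\le U_j\le2V_j.$$

**Proof of Lemma 4.1.**

*One step.* The function $V_{j+1}$ is concave in $\rho^2$, with slope $\omega=\frac\alpha2\rho^{\alpha-2}+1/t_{j+1}\le2$ at $x$. So, given $X_j=x$,

$$V_{j+1}(X_{j+1})-V_j(x)\le-\frac{\eta\rho^2}{t_jt_{j+1}}+\omega\big(|T_jx|^2-|x|^2+2\sqrt\eta\langle T_jx,N_{j+1}\rangle+\eta|N_{j+1}|^2\big).$$

For $0\le\mu\le1/4$, a standard Gaussian satisfies $\mathbb Ee^{\langle w,N\rangle+\mu|N|^2}\le e^{|w|^2+2\mu d}$. Put $W_j=e^{aV_j(X_j)}$ with $8a\eta\le1$. By (7),

$$\frac1{a\eta}\log\frac{\mathbb E[W_{j+1}\mid\mathcal F_j]}{W_j}\le-\frac{\rho^2}{t_jt_{j+1}}-\omega m\rho^\alpha+\omega(4m+2)R^\alpha+16a\omega^2\rho^2.$$

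We have $\omega^2\rho^2\le2\rho^{2\alpha-2}+2\rho^2/t_{j+1}^2$ and $t_{j+1}\le Ct_j$. So, for $a\le a_0$ with $a_0$ a small constant, the first term, half of the second term and the last term sum to at most $-cU_j$. The remainder is nonpositive when $\rho>C_1R$, for a suitable $C_1$, and is always at most $CR^\alpha$.

Take $a\in\{a_0,a_0/2\}$. With a suitable $\Theta=CR^\alpha$, define

$$\Pi_{j,k}=\exp\big(-\Theta\eta\,\#\{j\le i<k:\rho(X_i)\le C_1R\}\big).$$

Then $(W_i\Pi_{j,i}e^{cA_{j,i}})_{i\ge j}$ is a supermartingale.

*Decay of $\Pi$.* Let $t=(k-j)\eta>0$, and let $\bar V$ be the average of $V_i(X_i)$ over $j\le i<k$. The supermartingale property, the inequality $\Pi_{j,k}\le\Pi_{j,i}$ and Jensen's inequality give

$$\mathbb E[\Pi_{j,k}e^{cA_{j,k}}\mid\mathcal F_j]\le W_j,\qquad\mathbb E[\Pi_{j,k}e^{a\bar V}\mid\mathcal F_j]\le W_j.\tag{8}$$

Since $U_i\ge\rho^{-2}\ge V_i^{-2/\alpha}$, convexity gives $A_{j,k}\ge t\bar V^{-2/\alpha}$. Thus $\max\{A_{j,k},\bar V\}\ge t^\kappa$, and (8) yields

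$$\mathbb E[\Pi_{j,k}\mid\mathcal F_j]\le2W_je^{-ct^\kappa}.\tag{9}$$

*Moments.* By Cauchy–Schwarz, $\mathbb E[\Pi_{j,k}W_k^{1/2}\mid\mathcal F_j]\le2W_je^{-ct^\kappa}$. Multiply the telescoping identity

$$1=\Pi_{0,k}+(e^{\Theta\eta}-1)\sum_{j<k}\mathbf 1\{\rho(X_j)\le C_1R\}\,\Pi_{j,k}$$

by $W_k^{1/2}$ and take expectations. We have $\mathbb EW_0\le K$ if $a_0$ is small. Also $e^{\Theta\eta}-1\le K\eta$, and $W_j\le K$ on $\{\rho(X_j)\le C_1R\}$. Hence

$$\mathbb EW_k^{1/2}\le K+K\eta\sum_{l\ge1}e^{-c(l\eta)^\kappa}\le K.$$

With $a=a_0$, this is the first claim. Markov's inequality gives the second for a large enough $r_0=CR\ge C_1R$.

Finally take $a=a_0/2$, so that $\mathbb EW_j\le K$. Since $\Pi_{j,k}=1$ on $E_{j,k}$, the last two claims follow from (8) and (9). ∎

## B. Density bounds

This appendix proves Lemma 4.2.

### B.1. Upper bounds

By the Chapman–Kolmogorov equation, it suffices to treat at most $J$ steps. If $\eta$ exceeds a fixed small constant, all the densities are at most $e^{Cd}$, and we are done. So assume $\eta$ is small.

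We show by induction on $l\le J$ that

$$p_{k-l,k}(x,y)\le e^{a_l}\gamma_{v_l}(y-x),\qquad v_l\ge l\eta,\tag{10}$$

starting from a Dirac mass with $a_0=v_0=0$. Put $v=v_{l-1}+\eta$, $z=y-x$ and $g=g_{k-l}(x)$. Gaussian convolution gives

$$p_{k-l,k}(x,y)\le e^{a_{l-1}}\gamma_v(z+\eta g).$$

We have $|g|^2\le G^2\rho(x)^\alpha\le C(\rho(y)^\alpha+|z|^2)$. Let $\delta_l=\sqrt{\eta/l}$, so that $\eta^2/\delta_l=l\eta\delta_l$. Then

$$|z+\eta g|^2\ge(1-\delta_l)|z|^2-\frac{\eta^2|g|^2}{\delta_l}\ge(1-C_2\delta_l)|z|^2-Cl\eta\,\delta_l\,\rho(y)^\alpha.$$

Since $\eta$ is small, $C_2\delta_l\le1/2$. Thus (10) holds with

$$v_l=\frac v{1-C_2\delta_l},\qquad a_l=a_{l-1}+C\delta_l\big(d+\rho(y)^\alpha\big).$$

As $\sum_{l\le J}\delta_l\le2\sqrt{J\eta}\le C$, we get $a_l\le C\rho(y)^\alpha$. This proves the bound on $p_{j,k}$, and hence the bound on $p_k$ for $k\ge J$. For $k<J$, integrate (10) against $p_0\le e^{Cd}$.

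### B.2. Lower bounds

Let $l=k-j$, $t=l\eta$ and $r=\rho(y)$. Put $\chi=1$ if $\alpha\ge1$, and $\chi=1/(2-\alpha)$ otherwise. Define the path

$$\psi_i=x+(i/l)^\chi(y-x),\qquad0\le i\le l.$$

Since $\chi>1/2$, we have $\sum_i|\psi_{i+1}-\psi_i|^2/\eta\le C|y-x|^2/t$.

Let $(Y_i)$ be a Gaussian random walk with step covariance $\eta I$, conditioned on $Y_0=Y_l=0$. Put $e_i=g_{j+i}(\psi_i+Y_i)+(\psi_{i+1}-\psi_i)/\eta$. Expanding the Gaussian densities gives

$$p_{j,k}(x,y)=\gamma_t(0)\,\mathbb E\exp\Big(-\sum_{i<l}\big[\langle e_i,Y_{i+1}-Y_i\rangle+\tfrac\eta2|e_i|^2\big]\Big).$$

The bridge satisfies $\mathbb E[Y_{i+1}-Y_i\mid Y_i]=-Y_i/(l-i)$ and $\mathbb E|Y_i|^2\le d\eta\min\{i,l-i\}$. With $\Gamma_i=\|g_{j+i}(\psi_i+Y_i)\|_2$, it follows that

$$|\mathbb E\langle e_i,Y_{i+1}-Y_i\rangle|\le\Gamma_i\sqrt{d\eta/(l-i)}.$$

The terms with $l-i\le J$ sum to at most $C\sqrt d\max_i\Gamma_i$. The others sum to at most $\eta\sum_i\Gamma_i^2+d\log(1+t)$. Jensen's inequality now gives

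$$\log p_{j,k}(x,y)\ge-\frac d2\log t-C\Big(d+d\log(1+t)+\max_i\Gamma_i^2+\eta\sum_i\Gamma_i^2+\frac{|y-x|^2}t\Big).\tag{11}$$

Suppose that $x\in\mathcal C$ and $t\le Cr^{2-\alpha}$. We claim that both terms involving $\Gamma_i$ are at most $Cr^\alpha$.

- If $\alpha\ge1$, then $\mathbb E\rho(\psi_i+Y_i)^2\le Cr^2+dt\le Cr^2$. By concavity $\Gamma_i^2\le Cr^{2\alpha-2}$, and the claim follows.
- If $\alpha<1$, then $\rho(\psi_i)\ge c(1+(i/l)^\chi r)\ge c(1+i\eta)^\chi$. The event $|Y_i|>\rho(\psi_i)/2$ has probability at most $C\exp(-c(1+i\eta)^{2\chi-1})$, and $|g_{j+i}|\le G$. Hence $\Gamma_i^2\le C(1+i\eta)^{\chi(2\alpha-2)}=C(1+i\eta)^{2\chi-2}$. So $\eta\sum_i\Gamma_i^2\le C(1+t)^{2\chi-1}\le Cr^\alpha$.

Also $d\log(1+t)\le Cr^\alpha$. Indeed, $t\le C$ if $\alpha=2$, and $C$ may depend on $d$ otherwise. Thus

$$p_{j,k}(x,y)\ge\exp\big(-Cr^\alpha-Cr^2/t\big).\tag{12}$$

Taking $l=J$ and $y\in\mathcal C$ proves the last claim of the lemma.

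It remains to bound $p_k$ from below. If $k\eta\ge1$, choose $l=\min\{k,\lceil r^{2-\alpha}/\eta\rceil\}$. Integrate (12) over $\{X_j\in\mathcal C\}$, which has probability at least $3/4$. This gives $p_k(y)\ge e^{-CV_k(y)}$.

If $0<k\eta<1$, apply (11) with $j=0$ and $x\in y+[-\sqrt t,\sqrt t]^d$. On this cube, $\Gamma_i^2\le Cr^2$ and $p_0(x)\ge e^{-Cr^2}$. Integrating gives $p_k(y)\ge e^{-Cr^2}$, and $r^2\le2V_k(y)$. The case $k=0$ is immediate. ∎

## C. Proof of the expansion step

Fix $k\ge1$ and $y$. Write

$$v=V_k(y),\qquad\mathsf L=1+(\log(1/\eta))_+,\qquad k'=(k-J)_+.$$

Note that $K\le e^{Cv}$. Let $\tau$ be the last time in $[0,k]$ at which the chain is in $\mathcal C$, with $\tau=0$ if there is none. For an integer interval $I$, let $\operatorname{osc}_IM=\max_{i,i'\in I}|M_i-M_{i'}|$.

The bound (3) deteriorates near time $k$. To handle this, we cover the steps from $k'$ to $k-1$ by the *windows*

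$$I_i=[k-2^{i+1},k-2^i]\cap[k',k],\qquad i\ge0,\quad2^i<k-k'.\tag{13}$$

Each window has at most $2^i$ steps, and $2^i\eta<1$. For events determined by the end of $I_i$, (3) gives $\mathbb Q\le(2^i\eta)^{-d/2}e^{Cv}\,\mathbb P$.

**Lemma C.1** (The last excursion). *Let $e_j$ be Borel fields with $|e_j|^2\le U_j$ for $j<k$. Put*

$$M_i=\sqrt\eta\sum_{j<i}\langle e_j(X_j),N_{j+1}\rangle,\qquad\Omega_{[j,j']}=\operatorname{osc}_{[j,j']}M+A_{j,j'},\qquad N^*=\max_{\tau\le j<k}|N_{j+1}|.$$

*Then, for all $u>0$,*

$$\mathbb E_{\mathbb Q}\Omega_{[\tau,k]}\le Cv,\qquad\mathbb Q\big((N^*)^2>u\big)\le e^{C\mathsf Lv-u/8}.$$

*Proof.* We use repeatedly that a tail bound $\mathbb Q(Y>u)\le e^{h-cu}$, with $h\ge0$, implies $\mathbb E_{\mathbb Q}Y\le(h+1)/c$. Note that $\Omega$ is monotone and subadditive in the interval.

For $\mu>0$, the processes $\exp(\pm\mu(M_i-M_j)-\mu^2A_{j,i}/2)$ are $\mathbb P$-supermartingales. The maximal inequality gives

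$$\operatorname{osc}_{[j,j']}M\le\mu A_{j,j'}+2\Xi/\mu,\qquad\mathbb P(\Xi>u)\le2e^{-u}.\tag{14}$$

Let $I=[j,j']$ have duration $t=(j'-j)\eta\in(0,J\eta]$. Then $A_{j,j'}\le2t\bar V$, where $\bar V$ is the average of $V_i(X_i)$ over $j\le i<j'$. By Jensen's inequality and Lemma 4.1, $\mathbb Ee^{c\bar V}\le K$. Taking $\mu=t^{-1/2}$ in (14) gives

$$\mathbb P(\Omega_I>u\sqrt t)\le Ke^{-cu}.\tag{15}$$

*Before time $k'$.* Let $\tau'\le\tau$ be the last time in $[0,k']$ at which the chain is in $\mathcal C$, or $0$ if there is none. Put $j_i=k'-iJ$. If $iJ<k'-\tau'\le(i+1)J$, then $E_{j_i,k'}$ holds and

$$\Omega_{[\tau',k']}\le\Omega_{[(j_i-J)_+,j_i]}+\Omega_{[j_i,k']}.$$

Apply (15) to the first term, and (14) with $\mu=1$ to the second. By Lemma 4.1, the probability that $E_{j_i,k'}$ holds and this sum exceeds $u$ is at most $K\min\{e^{-cu},e^{-ci^\kappa}\}$.

Bound the minimum by the geometric mean and sum over $i$. This gives $\mathbb P(\Omega_{[\tau',k']}>u)\le Ke^{-cu}$. If $k'>0$, then $(k-k')\eta\ge1$, so (3) yields $\mathbb E_{\mathbb Q}\Omega_{[\tau',k']}\le Cv$. If $k'=0$, this term vanishes.

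*The windows.* By (15) and (3),

$$\mathbb E_{\mathbb Q}\Omega_{I_i}\le C\sqrt{2^i\eta}\,\Big(v+d\log\frac1{2^i\eta}\Big).$$

These bounds sum to at most $Cv$.

*The last step.* Directly from the definition of $\mathbb Q$ and the lower bound on $p_k$,

$$\mathbb Q(|N_k|^2>u)\le\eta^{-d/2}e^{Cv-u/2}.\tag{16}$$

By (3) and Lemma 4.1, $\mathbb E_{\mathbb Q}V_{k-1}(X_{k-1})\le C\mathsf Lv$. Since

$$\Omega_{[k-1,k]}\le C\sqrt\eta\,\big(V_{k-1}(X_{k-1})+|N_k|^2\big),$$

its expectation is at most $C\sqrt\eta\,\mathsf Lv\le Cv$. This proves the first claim.

*The noise.* We have $\mathbb P(|N|^2>u)\le2^{d/2}e^{-u/4}$, and Lemma 4.1 gives $\sum_{j<k}\mathbb P(\tau'\le j)^{1/2}\le K/\eta$. By a union bound and Cauchy–Schwarz,

$$\mathbb P\big(|N_{j+1}|^2>u\text{ for some }\tau'\le j\le k-2\big)\le K\eta^{-1}e^{-u/8}.$$

This event lies in $\mathcal F_{k-1}$. Apply (3) and add (16). ∎

**Proof of Theorem 4.3.** Assume $\epsilon>0$. Let $k\ge1$ and $r<\rho(y)\le2r$. Let $\sigma$ be the last time in $[0,k]$ with $\rho(X_\sigma)\le r$, or $0$ if there is none. Then $\tau\le\sigma<k$. Since $\ell_0=0$, we have $|\ell_\sigma(X_\sigma)|\le H(r)$ in both cases.

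The one-step log-likelihood ratio is

$$\xi_j=\log\frac{P_j}{P_j'}(X_j,X_{j+1})=\sqrt\eta\langle\Delta_j(X_j),N_{j+1}\rangle+\frac\eta2|\Delta_j(X_j)|^2.$$

The backward Markov property gives

$$e^{-\ell_k(y)}=\mathbb E_{\mathbb Q}\exp\Big(-\sum_{j<k}\xi_j\Big)=\mathbb E_{\mathbb Q}\exp\Big(-\ell_\sigma(X_\sigma)-\sum_{\sigma\le j<k}\xi_j\Big).$$

By Jensen's inequality,

$$\ell_k(y)\le H(r)+\mathbb E_{\mathbb Q}\sum_{\sigma\le j<k}\xi_j.\tag{17}$$

*Steps starting in $\{\rho>r\}$.* Put $\lambda=v/(4\epsilon r^\theta)$ and $e_j=\lambda\Delta_j\mathbf 1\{\rho>r\}$. Since $\theta\le\alpha\le2$, for $j\le k$ and $\rho(x)>r$ we have

$$\frac{V_j(x)}{\rho(x)^\theta}\ge\frac{r^\alpha+r^2/t_k}{r^\theta}\ge\lambda\epsilon.$$

Hence $|e_j|^2\le U_j$. Also $|\Delta_j|\le2G\sqrt{U_j}$, so $|\Delta_j|^2\le2GU_j/\lambda$ on $\{\rho>r\}$. These steps therefore contribute at most $C\Omega_{[\tau,k]}/\lambda$ to the sum in (17). By Lemma C.1, this has expectation at most $Cv/\lambda\le C\epsilon r^\theta$.

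*The remaining step.* If $\rho(X_\sigma)\le r$, then

$$|\xi_\sigma|\le\epsilon\,\rho(X_\sigma)^{\theta-1}\big(\sqrt\eta N^*+r\big).$$

By Lemma C.1, $\mathbb E_{\mathbb Q}[\eta(N^*)^2]\le C\eta\mathsf Lv\le Cr^2$. If $\theta\ge1$, the expected contribution is thus at most $C\epsilon r^\theta$. If $\theta<1$, the same holds on the event $\rho(X_\sigma)\ge r/4$.

Finally, let $\theta<1$ and $\rho(X_\sigma)<r/4$. Since $\rho(X_{\sigma+1})>r$, (7) forces $\sqrt\eta N^*>r/2$. For $\eta\le c$, this event has $\mathbb Q$-probability at most

$$\exp\big(C\mathsf Lr^2-r^2/(32\eta)\big)\le e^{-r^2}.$$

Using $\rho^{\theta-1}\le1$ and Cauchy–Schwarz, its contribution is at most $C\epsilon re^{-r^2/2}\le C\epsilon r^\theta$.

Thus $\ell_k(y)\le H(r)+C\epsilon r^\theta$. Exchanging the two chains bounds $-\ell_k(y)$. ∎

## D. Proof of the contraction step

We prove Theorem 4.4.

*The score as a conditional expectation.* By (7), $\rho(x_{j+1})\le2\rho(x_j)+|x_{j+1}-T_jx_j|$. So, for fixed $k$ and $\eta$, the path density is bounded by a multiple of a Gaussian density in $(x_0,\dots,x_k)$, uniformly in $s$. Each $\zeta_j$ grows at most quadratically. We may therefore differentiate under the integral sign.

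It follows that $M_k=\sum_{j<k}\zeta_j(X_j,X_{j+1})$ is a martingale, and that

$$h_k(y)=\mathbb E_{\mathbb Q_{k,y}}M_k,\qquad\mathbb Eh_k(X_k)=0,\qquad h_0=0.$$

The same domination and Lemma 4.2 show that each $h_k$ is bounded on $\mathcal C$. Fix a horizon $k_*$ and set $\Lambda=\max_{k\le k_*}\sup_{\mathcal C}|h_k|<\infty$. Below, $k\le k_*$.

By (4) and the inequalities of Doob, Burkholder and Minkowski,

$$\|\operatorname{osc}_{[j,j']}M\|_\nu\le C\nu a\sqrt{(j'-j)\eta}.\tag{18}$$

*Outside the ball.* Let $\tau$ be as in Appendix C. The backward Markov property gives $h_k(y)=\mathbb E_{\mathbb Q}[h_\tau(X_\tau)+M_k-M_\tau]$. So

$$|h_k(y)|\le\Lambda+\Upsilon_k(y),\qquad\Upsilon_k(y)=\mathbb E_{\mathbb Q_{k,y}}|M_k-M_\tau|.\tag{19}$$

Split according to the value of $\lceil(k-\tau)/J\rceil$. By Hölder's inequality, Lemma 4.1 and (18),

$$\|\Upsilon_k(X_k)\|_4\le\|M_k-M_\tau\|_4\le\sum_{i\ge0}\mathbb P(k-\tau>iJ)^{1/8}\,C\nu a\sqrt{i+1}\le Ka.\tag{20}$$

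*Inside the ball.* Let $y\in\mathcal C$, $k\ge1$ and $k'=(k-J)_+$. For the windows (13), the bounds (3) and (18) give

$$\mathbb E_{\mathbb Q}\operatorname{osc}_{I_i}M\le\big(K(2^i\eta)^{-d/2}\big)^{1/\nu}\,C\nu a\sqrt{2^i\eta}\le Ka(2^i\eta)^{7/16}.$$

For the last step, (4) gives

$$\mathbb E_{\mathbb Q}|M_k-M_{k-1}|\le\big(\Psi_{k-1}(y)/p_k(y)\big)^{1/\nu}\le Ka\eta^{7/16}.$$

Summing, $\mathbb E_{\mathbb Q}|M_k-M_{k'}|\le Ka$. Hence

$$|h_k(y)|\le|\mathbb E_{\mathbb Q}h_{k'}(X_{k'})|+Ka.$$

If $k'=0$, the first term vanishes. Otherwise let $w=p_{k',k}(X_{k'},y)/p_k(y)$, so that $\mathbb Ew=1$. By Lemma 4.2, there is $\delta=1/K$ with $\delta\mathbf 1\{X_{k'}\in\mathcal C\}\le w\le K$. Therefore

$$\mathbb E|w-\delta|=1-\delta+2\mathbb E(\delta-w)_+\le1-\delta+2\delta\,\mathbb P(X_{k'}\notin\mathcal C)\le1-\delta/2.$$

The score has mean zero, so (19) and (20) give

$$|\mathbb E_{\mathbb Q}h_{k'}(X_{k'})|=|\mathbb E[(w-\delta)h_{k'}(X_{k'})]|\le(1-\delta/2)\Lambda+Ka.$$

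Taking suprema, $\Lambda\le(1-\delta/2)\Lambda+Ka$. Thus $\Lambda\le Ka$, independently of $k_*$. The $L^4$ bound follows from (19) and (20).

*Deterministic fields.* With $u=(y-x+\eta g_j^s(x))/\sqrt\eta$, we have $\zeta_j=-\sqrt\eta\langle\Delta_j(x),u\rangle$. So

$$|\zeta_j|^\nu P_j\le\big(\epsilon\sqrt\eta\,\rho(x)\big)^\nu\eta^{-d/2}|u|^\nu\gamma_1(u).$$

Both the integral and the supremum of $|u|^\nu\gamma_1(u)$ are at most $(d+\nu)^{\nu/2}$. By Lemma 4.1, $\|\rho(X_j)\|_\nu\le K$. Hence (4) holds with $a=K\epsilon$. ∎

## E. Divergence and generalization bounds

Write $p=p_k$, $p'=p_k'$ and $\ell=\ell_k$. Let

$$\Phi_q(t)=\int_0^t\int_0^ue^{u+(q-1)w}\,dw\,du.$$

Direct integration gives $e^{(q-1)D_q}=1+q(q-1)\int p'\Phi_q(\ell)$ and $D_1=\int p'\Phi_1(\ell)$. Since $\Phi_q(t)\le e^{(q-1)|t|}\Phi_1(t)$,

$$D_q\le q\int e^{(q-1)|\ell|}\,p'\,\Phi_1(\ell).\tag{21}$$

Here $\Phi_1(t)=te^t-e^t+1$ satisfies

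$$\Phi_1(t)\le t^2(1+e^t),\qquad\Phi_1(t)\le C(1+|t|)(e^{t/2}-1)^2.\tag{22}$$

The first bound follows from the integral formula. For the second, the ratio of the two sides is continuous and stays bounded as $t\to0$ and $t\to\pm\infty$.

### E.1. Proofs of the corollaries

**Proof of Corollary 5.2.** Part 3 is immediate from (6).

For part 1, Young's inequality and Lemma 4.1 give, for $\mu>0$,

$$\log\mathbb Ee^{\mu\rho(X_k)^\theta}\le CR^\alpha+C\mu^{\alpha/(\alpha-\theta)}.$$

The function $\mu^{-1}\log\mathbb Ee^{\mu\rho(X_k)^\theta}$ is nondecreasing. Evaluating it at $\max\{\mu,R^{\alpha-\theta}\}$ bounds it by $C(R^\theta+\mu^{\theta/(\alpha-\theta)})$. Now insert (6) into

$$D_q=\frac1{q-1}\log\mathbb Ee^{(q-1)\ell(X_k)}\tag{23}$$

and take $\mu=C(q-1)\epsilon$. The case $q=1$ follows by letting $q\downarrow1$.

For part 2, (6) gives $|\ell|\le K_0\epsilon\rho^\alpha$ with $K_0=e^{CR^2}$. Suppose first that $(q-1)K_0\epsilon$ is below a small constant. Then (21), the first bound in (22) and Lemma 4.1 give $D_q\le Kq\epsilon^2$.

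Otherwise $\epsilon\le Kq\epsilon^2$, so it suffices to show that $D_q\le K\epsilon(1+q\epsilon)$. For $\theta\le\alpha/2$, this follows from parts 1 and 3. For $(q-1)\epsilon\le c$, insert (6) into (23) and use Jensen's inequality and Lemma 4.1. This gives $D_q\le K\epsilon+C\epsilon R^2$. ∎

**Proof of Corollary 5.3.** Here $R^2=d+b/m$, and Lemma 4.1 gives $\mathbb E\rho(X_k)^2\le CR^2$. For the KL bound, integrate (6) with $\theta=2$ and $\epsilon=2G$. For the Rényi bound, use part 1 of Corollary 5.2 with $\theta=1$ and $\epsilon=S$, together with $SR\le R^2+S^2$. ∎

### E.2. Proof of Theorem 6.1

In this proof, $C'$ may depend on the parameters listed in the theorem. Suppose the datasets differ at index 1, and put $\Delta=\nabla f(\cdot,Z_1')-\nabla f(\cdot,Z_1)$. The interpolated chain uses the field $\nabla f(\cdot,Z_1)+s\Delta$ for that index.

*Verifying (4).* Put $u_B=(y-x+\eta g^s(x,B))/\sqrt\eta$. Let $\hat B$ be $B$ with its first entry replaced by 1. The entries of $B$ are i.i.d. uniform, so

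$$P^s(x,y)=\eta^{-d/2}\,\mathbb E_B\gamma_1(u_B),\qquad\partial_sP^s(x,y)=-\frac{\sqrt\eta}n\,\eta^{-d/2}\,\mathbb E_B\big[\langle\Delta(x),u_{\hat B}\rangle\gamma_1(u_{\hat B})\big].$$

The shift $e=u_{\hat B}-u_B$ does not depend on $y$, and $|e|\le\sqrt\eta S\rho(x)^{\theta-1}$. By Hölder's inequality,

$$|\zeta|^\nu P^s\le\Big(\frac{\sqrt\eta S\rho(x)}n\Big)^\nu\eta^{-d/2}\,\mathbb E_B\frac{|u_{\hat B}|^\nu\gamma_1(u_{\hat B})^\nu}{\gamma_1(u_B)^{\nu-1}}.$$

Put $w=u_{\hat B}+(\nu-1)e$ and complete the square. The last fraction equals

$$|w-(\nu-1)e|^\nu\,\gamma_1(w)\,\exp\big(\tfrac12\nu(\nu-1)|e|^2\big),$$

which is at most $(2\nu)^\nu(1+|w|)^\nu\gamma_1(w)\exp(\nu^2|e|^2)$. The function $(1+|w|)^\nu\gamma_1(w)$ is bounded and integrable. So (4) holds with $a=C'/n$, provided

$$\sup_{j,s}\mathbb E\big[\rho(X_j^s)^\nu\exp\big(\nu^2\eta S^2\rho(X_j^s)^{2\theta-2}\big)\big]\le C'.$$

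If $\theta<2$, then $2\theta-2<\alpha$, and this follows from Lemma 4.1. If $\theta=2$, it follows from the same lemma for $\eta\le\eta_0$. Theorem 4.4 now gives

$$\sup_{k,s}\|h_k^s(X_k^s)\|_4\le C'/n.\tag{24}$$

*Divergences.* Differentiating $\sqrt{p_k^s}$ in $s$ gives

$$(\sqrt p-\sqrt{p'})^2\le\frac14\int_0^1(h_k^s)^2p_k^s\,ds.$$

By (21), the second bound in (22), Cauchy–Schwarz and (24),

$$D_q\le\frac{C'q}{n^2}\sup_s\big\|(1+|\ell(X_k^s)|)\,e^{(q-1)|\ell(X_k^s)|}\big\|_2.$$

Theorem 5.1 with $\epsilon=S$ gives $|\ell|\le CR^2+CS\rho^{\theta_+}$. By Lemma 4.1, the last norm is bounded uniformly in $k$ and $s$ for the stated values of $q$.

*Generalization.* Let $Z_1'$ be an independent copy of $Z_1$. The replace-one identity (Bousquet & Elisseeff, 2002) gives

$$\mathrm{gen}_k=\big|\mathbb E[\varphi(X_k',Z_1)-\varphi(X_k,Z_1)]\big|.$$

Conditionally on the data, this difference is at most

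$$\int\rho^2|p-p'|\le\int_0^1\mathbb E\big[\rho(X_k^s)^2\,|h_k^s(X_k^s)|\big]\,ds\le C'/n,$$

by (24) and Lemma 4.1. ∎

## F. Examples

**Proof of Proposition 5.4.** The losses have Lipschitz gradients and satisfy both assumptions with constants independent of $n$.

For part 1, let $\eta\to0$ with $k\eta\to t$, and then let $t\to\infty$. The Euler scheme converges weakly to the Langevin diffusion, which converges to its Gibbs distribution. Testing against nonnegative continuous functions with compact support, the inequality $p_k\le e^wp_k'$ passes to the limit. So $w\ge\log(\pi/\pi')$.

With $u(y)=(1+|y|^2)^{\theta/2}$, Jensen's inequality gives

$$\log\frac{\pi(y)}{\pi'(y)}=\frac{\beta u(y)}n+\log\mathbb E_\pi e^{-\beta u/n}\ge\frac\beta n\big(u(y)-\mathbb E_\pi u\big).$$

For part 2, the gradients are $\lambda x$ with $\lambda=2$ and $\lambda=2+2/n$, and $\eta\le1/8$. The iterates are centered Gaussians whose coordinate variances tend to $2/(\beta\lambda(2-\eta\lambda))$. For large $k$, the ratio $\varrho$ of the two variances is at least $1+c/n$. Hence

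$$D_{\rm KL}=\frac d2(\varrho-1-\log\varrho)\ge\frac c{n^2}.$$

Finally, $D_q=\infty$ as soon as $q\ge\varrho/(\varrho-1)$. ∎

**Proof of Proposition 5.5.** For part 1, the means $\mathbb E|X_k|$ are bounded by Lemma 4.1. By Herbst's argument, a uniform LSI would give Gaussian tails uniformly in $k$. But Lemma 4.2 gives $\liminf_kp_k(y)\ge e^{-C\rho(y)^\alpha}$ with $\alpha<2$. By Fatou's lemma, these two statements are incompatible.

For part 2, take $g(x)=9x$ for $x<r$ and $g(x)=x$ for $x\ge r$. This field is admissible, and away from $r$ it is the derivative of a locally Lipschitz loss. Put $I=[(1-5\eta)r,(1-5\eta)r+1]$ and $\varpi=\mathbb P(X_0\ge r)$.

As $r\to\infty$, the mass of $X_1$ to the left of $I$ tends to one, and its mass to the right of $I$ is at least $\varpi/2$. On the other hand,

$$\mathbb P(X_1\in I)\le\mathbb P\big((1-9\eta)X_0+\sqrt\eta N_1\ge(1-5\eta)r\big)+\varpi\,\mathbb P\big(\sqrt\eta N_1\le1-4\eta r\big).$$

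Both terms are $o(\varpi)$. For the first, this holds because $(1-9\eta)^2+\eta\le1-16\eta<(1-5\eta)^2$.

Consider the function that rises linearly from 0 to 1 across $I$ and is constant on either side. Under the law of $X_1$, it has variance at least $c\varpi$ and Dirichlet energy $o(\varpi)$. So the Poincaré constant tends to infinity with $r$. ∎
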